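# Sharp rate comparisons of directly extended and regrouped ADMMs for separable convex programs and applications to DNNSDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separable convex program with $n\ge3$ blocks and $d$ linear constraints can be treated by the directly extended ADMM, which may diverge, or by the convergent ADMM obtained by regrouping the blocks into two. We ask how much faster the direct extension can be on a problem where it does converge, and answer the question for local linear rates at a regular solution. Let $t_{\rm d}$ and $t_{\rm r}$ be the reciprocal spectral gaps of the two methods. In every fixed dimension $t_{\rm r}=O(t_{\rm d}^2)$. The exponent $2$ is attained by doubly nonnegative semidefinite programs (DNNSDPs) of order five, however the penalty parameter and step-size of the regrouped method are tuned. For linear programs $t_{\rm r}=O(d^{1-2/n}t_{\rm d})$, and this is also sharp, so the largest gain is of order $d^{1/3}$ for three blocks and $d^{1/2}$ for four. On linear programs the gain is purely asymptotic: in the worst case, the direct extension needs $\Omega(t_{\rm r})$ iterations to halve its error.

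## 1 Introduction

Let $\mathbb X_1,\dots,\mathbb X_n$ and $\mathbb Z$ be Euclidean spaces, with $n\ge3$ and $d=\dim\mathbb Z$. For closed proper convex functions $f_i$ on $\mathbb X_i$, linear operators $\mathcal A_i:\mathbb Z\to\mathbb X_i$ and $c\in\mathbb Z$, consider
$$
\min\ \sum_{i=1}^n f_i(x_i)\quad{\rm s.t.}\quad \mathcal A^*x:=\sum_{i=1}^n\mathcal A_i^*x_i=c. \tag{1}
$$
Its augmented Lagrangian with penalty parameter $\sigma>0$ is
$$
L_\sigma(x,z)=\sum_{i=1}^nf_i(x_i)+\langle z,\mathcal A^*x-c\rangle+\frac\sigma2\|\mathcal A^*x-c\|^2 .
$$

The directly extended alternating direction method of multipliers (ADMM) minimizes $L_\sigma$ once over each block in turn and then updates $z$. It can diverge [4, 19], yet it is often faster in practice than its convergent modifications [16]. Shen and Pan [14] merge the blocks into two groups and apply an inexact proximal two-block ADMM. On several hundred DNNSDPs they observe iteration counts close to those of the direct extension. Sun, Toh and Yang [16] report similar findings for a symmetric Gauss–Seidel variant. In the experiments of Goncalves, Liu and Banerjee [10], on the other hand, the multi-block method does clearly better than the two-block one.

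These experiments suggest the following question. *On a problem where the direct extension converges, how much faster than the regrouped method can it be?*

We study local rates at a solution that is strictly complementary and nondegenerate in the sense of Assumption 2.1. To a method with local linear rate $\rho<1$ we attach the number $t=1/(1-\rho)$. When $\rho$ is near $1$, this is roughly the asymptotic number of iterations that divides the error by $e$. We write $t_{\rm d}$ for the direct extension and $t_{\rm r}$ for the regrouped method. Our results are as follows.

* For general problems, $t_{\rm r}=O(d^6t_{\rm d}^2)$ (Theorem 4.1). On a family of $5\times5$ DNNSDPs with parameter $\theta\downarrow0$, we have $t_{\rm d}=O(1/\theta)$, while $t_{\rm r}\ge2/\theta^2$ for every penalty parameter and step-size. This lower bound holds for the groupings and proximal terms of [14], and for the method of [16] (Theorem 5.1).
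* For problems without curvature, such as linear programs, $t_{\rm r}=O(d^{1-2/n}t_{\rm d})$ (Theorem 4.2). The factor $d^{1-2/n}$ is attained, against all positive semidefinite proximal terms at once (Theorem 4.3).
* For the same problems, the direct extension cannot halve every error in fewer than $\Omega(t_{\rm r})$ iterations, with a constant independent of $d$ (Theorem 4.2).

The DNNSDP family also shows that enlarging the proximal term can accelerate the regrouped method quadratically. So the usual advice to keep this term as small as possible [14, 16] is not valid in general.

The two-block method itself is well understood. Its linear convergence under an error bound is due to Han, Sun and Zhang [11], and Lemma 3.2 below is a special case of their argument, which builds on [7]. For two subspaces its rate is the cosine of the Friedrichs angle [2], and its linearization for SDPs is studied in [12]. Xiao, Xiao and Sun [18] compare symmetrized with randomized update orders, with proofs for coordinate descent and experiments for ADMM. To our knowledge, no earlier result bounds the rate of the regrouped method by that of the direct extension on the same problem, or proves an unbounded gap between two finite values $t_{\rm d}$ and $t_{\rm r}$.

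Several of our tools have precedents. A relation between the spectra of ADMM and of a Gauss–Seidel sweep appears in [15]. Products of projections are known to have numerical range in a Stolz domain [6, 1]. The matrix in Lemma 4.4 is a discrete fractional integration operator, the classical extremal example among sectorial operators. The scaling argument in Lemma 4.5 goes back to Fisher and Fuller [8].

Section 2 fixes the notation and the assumption. Section 3 describes the methods and their linearizations, and Section 4 compares the rates. Section 5 treats DNNSDPs, and Section 6 concludes.

## 2 Notations and assumption

For a square matrix $H$, let $\rho(H)$ be its spectral radius and ${\rm NR}(H)=\{v^{\mathsf H}Hv:\|v\|=1\}$ its numerical range, taken over complex vectors. We put $\|x\|_{\mathcal P}^2=\langle x,\mathcal Px\rangle$ and
$$
\alpha:=1-\frac2n,\qquad \Sigma:=\Big\{\zeta\in\mathbb C:\ |\arg\zeta|\le\frac{\alpha\pi}2=\frac\pi2-\frac\pi n\Big\}\cup\{0\}.
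$$
We use three known facts.

**(F1)** [5] If $g$ is holomorphic near ${\rm NR}(H)$, then $\|g(H)\|\le(1+\sqrt2)\max_{{\rm NR}(H)}|g|$.

**(F2)** (Markov's inequality [3]) A real polynomial $p$ of degree at most $D$ satisfies $|p'(0)|\le 2D^2h^{-1}\max_{[0,h]}|p|$.

**(F3)** [13, Section 10.1] Let $\Phi$ be differentiable at a fixed point $w^*$, with $\rho(\Phi'(w^*))<1$. Then trajectories starting near $w^*$ converge to it. The supremum of $\limsup_k\|w^k-w^*\|^{1/k}$ over trajectories converging to $w^*$ equals $\rho(\Phi'(w^*))$.

Let $(x^*,z^*)$ be a KKT point of (1), that is, $-\mathcal A_iz^*\in\partial f_i(x_i^*)$ for all $i$ and $\mathcal A^*x^*=c$. If the proximal mapping of $f_i$ is $C^1$ near $x_i^*-\mathcal A_iz^*$, its Jacobian $\mathcal J_i$ at that point is self-adjoint and $0\preceq\mathcal J_i\preceq I$. We then set
$$
\mathbb T_i:={\rm range}\,\mathcal J_i,\qquad \mathcal Q_i:=(\mathcal J_i|_{\mathbb T_i})^{-1}-I\succeq0,\qquad \mathbb T:=\prod_i\mathbb T_i,\qquad \mathcal Q:={\rm Diag}(\mathcal Q_1,\dots,\mathcal Q_n).
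$$
The *model* of (1) is the quadratic program
$$
\min_{x\in\mathbb T}\ \tfrac12\langle x,\mathcal Qx\rangle\quad{\rm s.t.}\quad\mathcal A^*x=0. \tag{2}
$$

**Assumption 2.1.** (a) For each $i$, the proximal mapping of $f_i$ is $C^1$ near $x_i^*-\mathcal A_iz^*$. (b) Each $\mathcal A_i^*$ is injective on $\mathbb T_i$, and $(0,0)$ is the only KKT point of (2).

Part (a) is a strict complementarity condition and part (b) a nondegeneracy condition. The assumption is in force unless we say otherwise. We call the problem *flat* if $\mathcal Q=0$. This is the case when all $f_i$ are polyhedral, since each $\mathcal J_i$ is then an orthogonal projector.

## 3 Directly extended and regrouped ADMMs

Both methods are instances of the following scheme.

> **Algorithm 3.1 (ADMM with groups for (1))**
>
> **(S.0)** Split $\{1,\dots,n\}$ into consecutive groups. Choose $\sigma,\tau>0$, an operator $\mathcal P\succeq0$ that is block diagonal with respect to the groups, and a point $(x^0,z^0)$. Set $k=0$.
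>
> **(S.1)** For each group in turn, minimize $L_\sigma(x,z^k)+\frac\sigma2\|x-x^k\|^2_{\mathcal P}$ over its variables, keeping the others at their latest values. Call the result $x^{k+1}$.
>
> **(S.2)** Set $z^{k+1}=z^k+\tau\sigma(\mathcal A^*x^{k+1}-c)$, increase $k$ by one, and return to (S.1).

The *direct extension* has singleton groups and $\mathcal P=0$. The *regrouped method* has the groups $\{1,\dots,m\}$ and $\{m+1,\dots,n\}$, where $1\le m<n$. For the latter, let $\beta$ satisfy $\|h\|_{\mathcal P}^2\le\beta\sum_i\|\mathcal A_i^*h_i\|^2$ on $\mathbb T$. We write $a\lesssim b$ if $a$ is at most $b$ times a constant depending only on $n$, $\tau$ and $\beta$.

**Lemma 3.1.** *Near $(x^*,z^*)$, one iteration of Algorithm 3.1 is a well-defined $C^1$ map. Its Jacobian at $(x^*,z^*)$ has the same nonzero eigenvalues as the linear map $\mathcal T$ given by one iteration on the model (2).*

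**Proof.** The subproblem of a group $\mathsf g$ is equivalent to $x_{\mathsf g}={\rm prox}_{f_{\mathsf g}}(x_{\mathsf g}-v)$, where $v$ is the gradient of its quadratic part. The linearized equation $h=\mathcal J_{\mathsf g}(h-\dot v)$ says that $h\in\mathbb T_{\mathsf g}$ and $\mathcal Q_{\mathsf g}h+\dot v\perp\mathbb T_{\mathsf g}$. This is the optimality condition of the same subproblem for (2).

By Assumption 2.1(b), the form $\langle h,\mathcal Qh\rangle+\sigma\|\mathcal A^*h\|^2$ is positive definite on $\mathbb T$. Hence the implicit function theorem gives a $C^1$ isolated solution of the subproblem, and by convexity it is the only solution. The Jacobian of the whole iteration maps into $\mathbb T\times\mathbb Z$ and agrees with $\mathcal T$ there. $\square$

We put $t=1/(1-\rho(\mathcal T))$, with $t=\infty$ if $\rho(\mathcal T)\ge1$. The subscripts ${\rm d}$ and ${\rm r}$ refer to the two methods. By (F3), $\rho(\mathcal T)$ is the worst-case local rate whenever $t<\infty$.

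**Remark 3.1.** In [14] the subproblems are strongly convex, and the relative criteria (C2) and (C2') allow subgradient errors of size $o(\|w^{k+1}-w^k\|)$, where $w=(x,z)$. Along a convergent sequence these perturb the linearized iteration by $o(\|w^k-w^*\|)$. Exact steps are admissible too, so the worst-case local rate under these criteria is again $\rho(\mathcal T_{\rm r})$. For the DNNSDPs of [14] the strong convexity operators vanish, and the conditions imposed there force $\mathcal P\succeq0$.

From now on we work with the model. We give $\mathbb T_i$ the norm $\|\mathcal A_i^*\cdot\|$ and divide $z$ and $\mathcal Q$ by $\sigma$. Thus we may assume $\sigma=1$ and $\mathcal A_i\mathcal A_i^*=I$. Then $\|\mathcal A\|^2\le n$, $\|\mathcal P\|\le\beta$ and $\dim(\mathbb T\times\mathbb Z)\le(n+1)d$. Let $\mathbb L_i=\mathcal A_i^*\mathbb T_i$, and let $\Pi_i$ be the orthogonal projector onto $\mathbb L_i$.

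Put $\mathcal G=\mathcal A\mathcal A^*$. Let $\mathcal U$ consist of those blocks $\mathcal G_{ij}$ for which $j$ lies in a later group than $i$, and put $\mathcal N=\mathcal P-\mathcal U$. One iteration reads
$$
(\mathcal Q+\mathcal G)x^++\mathcal N(x^+-x)+\mathcal Az=0,\qquad z^+=z+\tau\mathcal A^*x^+. \tag{3}
$$
Equivalently, $\mathcal Kw^++\mathcal M(w^+-w)=0$, where
$$
\mathcal K=\begin{bmatrix}\mathcal Q&\mathcal A\\-\mathcal A^*&0\end{bmatrix},\qquad
\mathcal M=\begin{bmatrix}\mathcal N&(\tau^{-1}-1)\mathcal A\\0&\tau^{-1}I\end{bmatrix}.
$$
Hence $\mathcal T=(\mathcal K+\mathcal M)^{-1}\mathcal M$ and
$$
\mathcal K+\lambda\mathcal M=(\mathcal K+\mathcal M)\big(I-(1-\lambda)\mathcal T\big). \tag{4}
$$
So the nonzero eigenvalues $\zeta$ of $\mathcal T$ correspond, with multiplicities, to the roots $\lambda=1-1/\zeta$ of $\det(\mathcal K+\lambda\mathcal M)$.

The operator $\mathcal K$ is invertible by Assumption 2.1(b). We set $\kappa=\|\mathcal K^{-1}\|$, and note that $\kappa^2\ge1/n$ because $\|\mathcal K(0,z)\|^2\le n\|z\|^2$.

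**Lemma 3.2.** *Let $\tau\in(0,\frac{1+\sqrt5}2)$. Then $t_{\rm r}\lesssim\kappa^2$. Moreover $\mathcal K\mathcal T_{\rm r}^k\to0$, and this holds also for singular $\mathcal K$ if the subproblems have unique solutions.*

**Proof.** Write $x=(x',x'')$ and $\mathcal P={\rm Diag}(\mathcal P',\mathcal P'')$ according to the groups. Put $r=\mathcal A^*x$ and $b=\sum_{i>m}\mathcal A_i^*x_i$, and let $\Delta$ denote backward differences in $k$. Let $E_k=\tau^{-1}\|z^k\|^2+\|b^k\|^2+\|x^k\|_{\mathcal P}^2$. Pairing (3) with $x^{k+1}$ and using $\mathcal Q\succeq0$ gives
$$
E_{k+1}-E_k+(2-\tau)\|r^{k+1}\|^2+\|\Delta b^{k+1}\|^2+\|\Delta x^{k+1}\|^2_{\mathcal P}\le2\langle\Delta b^{k+1},r^{k+1}\rangle .
$$
Subtract two consecutive optimality conditions of the second group, and pair the difference with $\Delta x''^{\,k+1}$. For $k\ge1$ this gives
$$
2\langle\Delta b^{k+1},r^{k+1}\rangle\le2(1-\tau)\langle\Delta b^{k+1},r^k\rangle+\|\Delta x''^{\,k}\|^2_{\mathcal P''}-\|\Delta x''^{\,k+1}\|^2_{\mathcal P''}.
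$$
Since $(1-\tau)^2<2-\tau$, there is $\gamma\in(0,1)$ with $(1-\tau)^2<(1-\gamma)(2-\tau-\gamma)$. The first term on the right is then at most $(1-\gamma)\|\Delta b^{k+1}\|^2+(2-\tau-\gamma)\|r^k\|^2$. Define
$$
V_k=E_k+(2-\tau-\gamma)\|r^k\|^2+\|\Delta x''^{\,k}\|^2_{\mathcal P''},\qquad D_k=\|r^k\|^2+\|\Delta b^k\|^2+\|\Delta x^k\|_{\mathcal P}^2 .
$$
We have shown that $V_{k+1}+\gamma D_{k+1}\le V_k$. Also $\|\mathcal Kw^k\|^2=\|\mathcal M\Delta w^k\|^2\lesssim D_k$, which proves the second claim.

If $\mathcal K$ is invertible, then $\|w^k\|^2\lesssim\kappa^2D_k$, and so $V_k\lesssim\|w^k\|^2+D_k\lesssim\kappa^2D_k$. Hence $(1+\gamma'/\kappa^2)V_{k+1}\le V_k$ for some $\gamma'>0$ depending only on $n,\tau,\beta$. Since $\|w^{k+1}\|^2\lesssim\kappa^2V_k$, we obtain $\rho(\mathcal T_{\rm r})^2\le(1+\gamma'/\kappa^2)^{-1}$. Thus $t_{\rm r}\le2(1+\kappa^2/\gamma')$. $\square$

For flat problems the iteration has more structure. Define
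$$
\Theta(s)=\begin{bmatrix}s&s-1\\ \tau s&1+\tau(s-1)\end{bmatrix},\qquad
\mathcal R=(I-\Pi_n)\cdots(I-\Pi_1).
$$

**Lemma 3.3.** *Let $\mathcal Q=0$.*

*(a) The direct extension maps $(\mathcal A^*x,z)$ to $\Theta(\mathcal R)(\mathcal A^*x,z)$. This holds also for singular $\mathcal K$.*

*(b) The operator $\mathcal A$ is invertible. In the coordinates $(x,y)$ with $z=\mathcal A^*y$, one has $\mathcal T=\Theta(\mathcal S)$, where $\mathcal S=(\mathcal G+\mathcal N)^{-1}\mathcal N$. Consequently $\rho(\mathcal T)^2\ge\rho(\mathcal S)$. For the direct extension, $\mathcal A^*\mathcal S=\mathcal R\mathcal A^*$.*

*(c) If $\tau\in(0,2)$ and $s\in[0,1)$, then $\rho(\Theta(s))<1$. If also $1-s<4\tau/(1+\tau)^2$, then $\rho(\Theta(s))=\sqrt s$.*

**Proof.** (a) Minimizing over $x_i$ replaces $\mathcal A^*x+z$ by its image under $I-\Pi_i$. Hence $\mathcal A^*x^++z=\mathcal R(\mathcal A^*x+z)$, and the claim follows from the update of $z$.

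(b) The operator $\mathcal A$ is invertible because $\mathcal K$ is. Equation (3) becomes $x^+=\mathcal Sx+(\mathcal S-I)y$ and $y^+=y+\tau x^+$. Triangularizing $\mathcal S$ shows that the eigenvalues of $\mathcal T$ are those of the matrices $\Theta(s)$, where $s$ runs over the spectrum of $\mathcal S$. Now use $\det\Theta(s)=s$. The last claim follows from (a) with $z=0$.

(c) The characteristic polynomial is $\chi(\zeta)=\zeta^2-(1+s-\tau(1-s))\zeta+s$. It satisfies $|\chi(0)|<1$, $\chi(1)=\tau(1-s)>0$ and $\chi(-1)=2(1+s)-\tau(1-s)>0$, so its roots lie in the open unit disc. Its discriminant is $(1-s)\big((1+\tau)^2(1-s)-4\tau\big)$. $\square$

The next result, which does not use the normalization $\mathcal A_i\mathcal A_i^*=I$, gives all our lower bounds on $t_{\rm r}$.

**Proposition 3.1.** *Let the problem be flat. Suppose that a line in $\mathbb L_1+\dots+\mathbb L_m$ and a line in $\mathbb L_{m+1}+\dots+\mathbb L_n$ make an angle $\theta\in(0,\pi/2)$. Then $\rho(\mathcal T_{\rm r})\ge\cos\theta$ for all $\sigma,\tau>0$ and all $\mathcal P\succeq0$.*

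**Proof.** Partition $\mathcal G$ according to the two groups. For $s\in(0,1]$, conjugation by ${\rm Diag}(I,\sqrt sI)$ turns $s(\mathcal G+\mathcal N)-\mathcal N$ into the self-adjoint operator
$$
\mathcal H(s)=\begin{bmatrix}s\mathcal G_{11}-(1-s)\mathcal P'&\sqrt s\,\mathcal G_{12}\\ \sqrt s\,\mathcal G_{21}&s\mathcal G_{22}-(1-s)\mathcal P''\end{bmatrix}.
$$
We have $\mathcal H(1)=\mathcal G\succ0$. Choose $x$ whose two groups have unit images with inner product $-\cos\theta$. Then $\langle x,\mathcal H(s)x\rangle\le2s-2\sqrt s\cos\theta$, and the right side vanishes at $s=\cos^2\theta$. So $\mathcal H(s)$ is singular for some $s\in[\cos^2\theta,1)$. This $s$ is an eigenvalue of $\mathcal S$, and Lemma 3.3(b) applies. $\square$

## 4 Comparison of the convergence rates

In Subsections 4.1 and 4.2 both methods use the same $\sigma>0$ and the same $\tau\in(0,\frac{1+\sqrt5}2)$. By Lemma 3.2, it suffices to bound $\kappa$ in terms of the direct extension.

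### 4.1 The upper bound for general problems

**Lemma 4.1.** *For the direct extension and $0<\lambda\le1$, we have $\|\lambda(\mathcal K+\lambda\mathcal M)^{-1}\|\lesssim1$.*

**Proof.** Let $(\mathcal K+\lambda\mathcal M)(x,z)=(u,v)$, and put $\varpi=1+\tau(1-\lambda)/\lambda\ge\lambda$. Then
$$
\lambda z=\tau(v+\mathcal A^*x),\qquad(\mathcal Q+\lambda\mathcal N+\varpi\mathcal G)x=u-\varpi\mathcal Av .
$$
For the direct extension, $\mathcal N+\mathcal N^*=I-\mathcal G$. Pairing the second equation with $x$ therefore gives
$$
\tfrac12\big(\lambda\|x\|^2+\varpi\|\mathcal A^*x\|^2\big)\le\|u\|\|x\|+\varpi\|v\|\|\mathcal A^*x\| .
$$
By the Cauchy–Schwarz inequality, $\lambda^2\|x\|^2+\lambda\varpi\|\mathcal A^*x\|^2\le4(\|u\|^2+\lambda\varpi\|v\|^2)$. Since $\lambda\varpi$ lies between $1$ and $\tau$, this bounds $\lambda x$ and $\mathcal A^*x$, and hence also $\lambda z$. $\square$

**Theorem 4.1.** *Under Assumption 2.1,*
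$$
t_{\rm r}\lesssim d^6\,t_{\rm d}^2\qquad\text{and}\qquad t_{\rm r}\lesssim\Big(\sum_{k\ge0}\|\mathcal T_{\rm d}^k\|\Big)^2 .
$$

**Proof.** We may assume $t_{\rm d}<\infty$. Let $\mathcal M$ belong to the direct extension, and let $D=\dim(\mathbb T\times\mathbb Z)$. Put
$$
q(\lambda)=\frac{\det(\mathcal K+\lambda\mathcal M)}{\det\mathcal K}=\prod_j\Big(1-\frac\lambda{\lambda_j}\Big),\qquad p(\lambda)=\lambda q(\lambda)(\mathcal K+\lambda\mathcal M)^{-1}.
$$
By Cramer's rule, $p$ is a matrix polynomial of degree at most $D$, and $p'(0)=\mathcal K^{-1}$. By (4), each root satisfies $|\lambda_j|\ge1/\rho(\mathcal T_{\rm d})-1\ge1/t_{\rm d}$. So $|q|\le e$ on $[0,1/(Dt_{\rm d})]$, and Lemma 4.1 gives $\|p\|\lesssim1$ on this interval. Applying (F2) to $\langle w',p(\lambda)w\rangle$ for unit vectors $w,w'$ yields $\kappa\lesssim D^3t_{\rm d}$.

Next, (4) gives $\mathcal K^{-1}=(I-\mathcal T_{\rm d})^{-1}(\mathcal K+\mathcal M)^{-1}$. With Lemma 4.1 at $\lambda=1$, we get $\kappa\lesssim\sum_k\|\mathcal T_{\rm d}^k\|$. Both claims now follow from Lemma 3.2. $\square$

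### 4.2 The upper bound for flat problems

The first lemma is a finite-dimensional relative of the classical results on sectorial Volterra operators [9].

**Lemma 4.2.** *If $H$ is a matrix of order at most $d$ with ${\rm NR}(H)\subset\Sigma$, then $\|H\|\le10\,d^\alpha\rho(H)$.*

**Proof.** Replacing $H$ by $H+\epsilon I$ and letting $\epsilon\downarrow0$, we may assume that ${\rm NR}(H)\subset{\rm int}\,\Sigma$. The map $\zeta\mapsto\xi=\zeta^{1/\alpha}$ sends ${\rm int}\,\Sigma$ onto the open right half-plane. Let $\xi_j$ be the images of the eigenvalues of $H$, counted with multiplicity, and put $\varrho=\rho(H)^{1/\alpha}$. Define
$$
B(\zeta)=\prod_j\frac{\xi-\xi_j}{\xi+\bar\xi_j}.
$$
This is a holomorphic multiple of the characteristic polynomial of $H$, so $B(H)=0$.

Each factor has modulus at most $1$. If $|\xi|\ge2\varrho$, it differs from $1$ by $2\,{\rm Re}\,\xi_j/|\xi+\bar\xi_j|\le4\varrho/|\xi|$. Hence, throughout ${\rm int}\,\Sigma$,
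$$
|1-B(\zeta)|\le2\min\Big(1,\frac{2d\varrho}{|\xi|}\Big)\le2\Big(\frac{2d\varrho}{|\xi|}\Big)^\alpha=\frac{2(2d)^\alpha\rho(H)}{|\zeta|}.
$$
Apply (F1) to $g(\zeta)=\zeta(1-B(\zeta))$, for which $g(H)=H$. $\square$

**Lemma 4.3.** *For a flat problem, $I-\mathcal R$ is invertible and $\kappa^2\le2\|(I-\mathcal R)^{-1}\|$. The restriction $\mathcal B$ of $I-\mathcal R$ to the invariant subspace $\mathbb L_n^\perp$ satisfies ${\rm NR}(\mathcal B)\subset\Sigma$.*

**Proof.** Given $v=v_0$, put $v_i=(I-\Pi_i)v_{i-1}$ and $u_i=v_{i-1}-v_i\in\mathbb L_i$. Let $a_0=0$ and $a_i=u_1+\dots+u_i=v-v_i$. Since $u_i\perp v_i$, we have $\langle v,u_i\rangle=\langle a_i,u_i\rangle$.

For real $v$ and $r=(I-\mathcal R)v=a_n$, it follows that
$$
\langle v,r\rangle=\tfrac12\|r\|^2+\tfrac12\sum_i\|u_i\|^2=\tfrac12\|r\|^2+\tfrac12\|(\mathcal A^*)^{-1}r\|^2 .
$$
If $r=0$, then all $u_i$ vanish, so $\mathcal Av=0$ and $v=0$. Thus $I-\mathcal R$ is invertible. Since $\kappa=\|(\mathcal A^*)^{-1}\|$, the displayed identity gives the bound on $\kappa$.

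Now let $v$ lie in the complexification of $\mathbb L_n^\perp$. Then $\langle v,u_n\rangle=0$, and so
$$
\langle v,\mathcal Bv\rangle=\sum_{i=1}^{n-1}\|a_i\|^2-\sum_{i=2}^{n-1}\langle a_i,a_{i-1}\rangle .
$$
The adjacency matrix of a path with $n-1$ vertices has norm $2\cos(\pi/n)$. So the modulus of the second sum is at most $\cos(\pi/n)$ times the first sum. The argument of $\langle v,\mathcal Bv\rangle$ is therefore at most $\arcsin\cos(\pi/n)=\pi/2-\pi/n$ in modulus. $\square$

**Theorem 4.2.** *Let Assumption 2.1 hold and let the problem be flat.*

*(a) We have $t_{\rm r}\lesssim d^{1-2/n}\,t_{\rm d}$.*

*(b) If $\|\mathcal T_{\rm d}^k\|\le\frac12$, then $t_{\rm r}\lesssim k$.*

**Proof.** (a) Assume $t_{\rm d}<\infty$. By Lemma 3.3(b), $\rho(\mathcal R)\le\rho(\mathcal T_{\rm d})$, so $\rho(\mathcal B^{-1})\le t_{\rm d}$. The numerical range of $\mathcal B^{-1}$ lies in $\Sigma$ because that of $\mathcal B$ does. Moreover $(I-\mathcal R)^{-1}=I+\mathcal B^{-1}\mathcal R$, since $\mathcal R$ maps into $\mathbb L_n^\perp$. Lemmas 4.2 and 4.3 now give $\kappa^2\le2+20\,d^\alpha t_{\rm d}$, and Lemma 3.2 applies.

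(b) Write $\Theta(s)^l=[\varphi_{ij}(s)]$, where the $\varphi_{ij}$ are polynomials. Taking determinants gives $\varphi_{11}\varphi_{22}-\varphi_{21}\varphi_{12}=s^l$. Since $\Theta^l$ is a linear combination of $I$ and $\Theta$, we also have $\varphi_{11}=\varphi_{22}+(1-\tau)\varphi_{12}$.

By Lemma 3.3(b), three of the blocks of $\mathcal T_{\rm d}^l$ in the coordinates $(x,z)$ are
$$
T_{12}=\varphi_{12}(\mathcal S)(\mathcal A^*)^{-1},\qquad T_{21}=\mathcal A^*\varphi_{21}(\mathcal S),\qquad T_{22}=\varphi_{22}(\mathcal R).
$$
Hence $\mathcal R^l=\big(T_{22}+(1-\tau)\mathcal A^*T_{12}\big)T_{22}-T_{21}T_{12}$, and
$$
\|\mathcal R^l\|\le\big(2+|1-\tau|\sqrt n\big)\,\|\mathcal T_{\rm d}^l\|^2 .
$$
Choose $j$, depending only on $n$ and $\tau$, with $(2+|1-\tau|\sqrt n)4^{-j}\le\frac12$. Then $\|\mathcal R^{jk}\|\le\frac12$. Since $\|\mathcal R\|\le1$, the Neumann series gives $\|(I-\mathcal R)^{-1}\|\le2jk$. Lemmas 4.3 and 3.2 finish the proof. $\square$

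### 4.3 Sharpness of the factor $d^{1-2/n}$

We first construct a matrix for which Lemma 4.2 is sharp, and then realize it by $n$ subspaces.

**Lemma 4.4.** *For every $\ell\ge1$ there is a real $\ell\times\ell$ matrix $F$ with the following properties: ${\rm NR}(F)\subset\Sigma$, $F+F^{\mathsf T}\succ0$, the eigenvalues of $F$ are distinct and lie in $(1,2]$, and $\bar v^{\mathsf T}F\bar v\ge(\ell/2)^\alpha$ for $\bar v=\ell^{-1/2}(1,\dots,1)^{\mathsf T}$.*

**Proof.** Let $J$ be the lower shift matrix of order $\ell$, and let $h(\zeta)=\big(\frac{1+\zeta}{1-\zeta}\big)^\alpha$, which maps the open unit disc into $\Sigma$. Put
$$
F=h(J)+{\rm Diag}(1/\ell,2/\ell,\dots,1).
$$
The matrix $h(J)$ is lower triangular with unit diagonal, which gives the eigenvalues of $F$. For $0<r<1$ and $v\in\mathbb C^\ell$,
$$
v^{\mathsf H}h(rJ)v=\frac1{2\pi}\int_0^{2\pi}h(re^{{\rm i}\phi})\Big|\sum_jv_je^{{\rm i}j\phi}\Big|^2d\phi\in\Sigma .
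$$
Letting $r\uparrow1$ proves the first two properties.

The number $\ell\,\bar v^{\mathsf T}h(J)\bar v$ is the coefficient of $\zeta^{\ell-1}$ in
$$
\frac{h(\zeta)}{(1-\zeta)^2}=\frac{(1+\zeta)^\alpha}{1-\zeta}\cdot(1-\zeta)^{-1-\alpha}.
$$
The coefficients of the first factor are at least $1$, because $\binom\alpha1,\binom\alpha2,\dots$ alternate in sign, start positive and decrease in modulus. Those of the second factor are positive. So the coefficient in question is at least the corresponding one of $(1-\zeta)^{-2-\alpha}$, which is
$$
\ell\prod_{j=2}^\ell\Big(1+\frac\alpha j\Big)\ge\ell\prod_{j=2}^\ell\Big(1+\frac1j\Big)^\alpha\ge\ell\,(\ell/2)^\alpha .\qquad\square
$$

Put $q=2\ell$ and $p=(n-1)q$. Write vectors of $\mathbb R^p$ as $x=(x_1,\dots,x_{n-1})$ with $x_i\in\mathbb R^q$. Let $\Lambda$ be the matrix defined by
$$
x^{\mathsf T}\Lambda x'=\sum_{j\le i}\langle x_i,x_j'\rangle .
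$$
Its symmetric part is positive definite, and $(\Lambda^{-1}x)_i=x_i-x_{i-1}$ with $x_0=0$.

**Lemma 4.5.** *There are an invertible real $p\times p$ matrix $V$ and a unit vector $v\in\mathbb R^p$ such that $V^{\mathsf T}\Lambda V$ has distinct eigenvalues in $(0,3)$, and $x=Vv$ satisfies*
$$
\|x_1+\dots+x_m\|^2\ge\frac2n\Big(\frac\ell2\Big)^\alpha\qquad(1\le m<n).
$$

**Proof.** Consider the Hermitian matrix
$$
H=\frac1n\Big(F+F^{\mathsf T}+{\rm i}\tan\frac\pi n\,(F-F^{\mathsf T})\Big).
$$
We have $u^{\mathsf H}Hu=\frac2n\big({\rm Re}\,u^{\mathsf H}Fu-\tan\frac\pi n\,{\rm Im}\,u^{\mathsf H}Fu\big)\ge0$, because ${\rm NR}(F)\subset\Sigma$. Let $\omega=e^{2\pi{\rm i}/n}$, identify $\mathbb R^q$ with $\mathbb C^\ell$, and define $V_\ell:\mathbb R^\ell\to\mathbb R^p$ by $(V_\ell u)_j=\omega^jH^{1/2}u$. Since
$$
\sum_{1\le j\le i\le n-1}\omega^{j-i}=\frac{n\omega}{\omega-1}=\frac n2\Big(1-{\rm i}\cot\frac\pi n\Big),
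$$
the matrix $V_\ell^{\mathsf T}\Lambda V_\ell$ is the entrywise real part of $\frac n2(1-{\rm i}\cot\frac\pi n)H$, which is $F$. In particular, $V_\ell$ is injective. For $x=V_\ell\bar v$,
$$
\|x_1+\dots+x_m\|^2=\frac{\sin^2(\pi m/n)}{\sin^2(\pi/n)}\,\bar v^{\mathsf T}H\bar v\ge\frac2n\,\bar v^{\mathsf T}F\bar v\ge\frac2n\Big(\frac\ell2\Big)^\alpha .
$$

We now append columns one at a time. Suppose that $V_k$ is injective, $k<p$, and $V_k^{\mathsf T}\Lambda V_k$ has distinct eigenvalues in $(0,3)$. Take $y\notin{\rm range}\,V_k$ and put $V_{k+1}=[V_k,\epsilon y]$. As $\epsilon\downarrow0$, the real matrix $V_{k+1}^{\mathsf T}\Lambda V_{k+1}$ tends to ${\rm Diag}(V_k^{\mathsf T}\Lambda V_k,0)$, whose eigenvalues are real and simple. So for small $\epsilon>0$ its eigenvalues are real, simple and less than $3$. They are positive because its symmetric part is positive definite. Finally take $V=V_p$ and $v=(\bar v,0)$. $\square$

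**Theorem 4.3.** *Let $n\ge3$, $\ell\ge1$ and $\tau\in(0,2)$. There is a problem (1) with $f_i=0$ and $d=2n\ell$ that satisfies Assumption 2.1, on which the direct extension with step-size $\tau$ has $t_{\rm d}<\infty$, and*
$$
t_{\rm r}\ge\frac1{3n}\Big(\frac d{4n}\Big)^{1-2/n}t_{\rm d}
$$
*for every $m$ and every penalty parameter, step-size and $\mathcal P\succeq0$ of the regrouped method.*

**Proof.** Let $C_1,\dots,C_{n-1}\in\mathbb R^{q\times p}$ be the block rows of $V^{-\mathsf T}$, and put $C_0=C_n=0$. For small $\delta>0$, take $c=0$, $\mathbb X_i=\mathbb R^q$, $\mathbb Z=\mathbb R^p\times\mathbb R^q$ and
$$
\mathcal A_i^*x_i=(-\sqrt\delta\,C_i^{\mathsf T}x_i,\ x_i).
$$
Then $\mathcal A^*x=\big(-\sqrt\delta\,V^{-1}(x_1,\dots,x_{n-1}),\ \sum_ix_i\big)$. So $\mathcal A^*$ is invertible and Assumption 2.1 holds.

We have $\mathbb L_i^\perp=\{(y,\sqrt\delta\,C_iy):y\in\mathbb R^p\}$. The projection of $(y,\sqrt\delta\,C_{i-1}y)$ onto $\mathbb L_i^\perp$ has first component $(I+\delta C_i^{\mathsf T}C_i)^{-1}(I+\delta C_i^{\mathsf T}C_{i-1})y$. Hence, on $\mathbb L_n^\perp=\mathbb R^p\times\{0\}$,
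$$
\mathcal R=I-\delta\sum_{i<n}C_i^{\mathsf T}(C_i-C_{i-1})+O(\delta^2)=I-\delta\,(V^{\mathsf T}\Lambda V)^{-1}+O(\delta^2).
$$
By Lemma 4.5, for small $\delta$ the eigenvalues of this restriction are real and less than $1-\delta/3$, and they tend to $1$ as $\delta\downarrow0$. The other eigenvalues of $\mathcal R$ are zero, and $\rho(\Theta(0))=|1-\tau|<1$. For small $\delta$, Lemma 3.3 thus gives $\rho(\mathcal T_{\rm d})\le\sqrt{1-\delta/3}$, and so $t_{\rm d}\le6/\delta$.

Now take $(x_1,\dots,x_{n-1})=Vv$ and $x_n=-\sum_{i<n}x_i$. The vectors $a=\sum_{i\le m}\mathcal A_i^*x_i$ and $b=\sum_{i>m}\mathcal A_i^*x_i$ satisfy $\|a+b\|^2=\delta$ and $\|a\|^2\ge\frac2n(\ell/2)^\alpha$. The angle $\theta>0$ between their lines satisfies $\sin^2\theta\le\delta/\|a\|^2$, which is less than $1$ for small $\delta$. By Proposition 3.1,
$$
t_{\rm r}\ge\frac1{1-\cos\theta}\ge\frac1{\sin^2\theta}\ge\frac2{n\delta}\Big(\frac\ell2\Big)^\alpha\ge\frac1{3n}\Big(\frac d{4n}\Big)^\alpha t_{\rm d}.\qquad\square
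$$

## 5 Applications to doubly nonnegative SDPs

Let $\mathbb S^5$ be the space of symmetric $5\times5$ matrices with the Frobenius inner product. We consider the DNNSDP
$$
\min\{\langle C,X\rangle:\ \mathcal A_EX=b,\ X\succeq0,\ X\ge0\},
$$
where $\ge$ is meant entrywise. Its dual is the three-block problem
$$
\min\ \delta_{\{Z\ge0\}}(Z)-\langle b,y\rangle+\delta_{\{S\succeq0\}}(S)\quad{\rm s.t.}\quad Z+\mathcal A_E^*y+S=C, \tag{5}
$$
with multiplier $X$. As in [14], the blocks are ordered $Z,y,S$. Algorithm 5.1 of [14] has $m=2$ and a proximal term proportional to $\|Z-Z^k\|^2$.

We show that the exponent $2$ in Theorem 4.1 is attained in this class. The regrouped method in effect eliminates $y$. In our instances the remaining problem splits into a slowly rotating part without curvature and a part that is damped by the curvature of the semidefinite cone. The direct extension couples the two parts, so the damping reaches the rotation.

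### 5.1 The instances

Let $s=(1,1,1,1,-1)^{\mathsf T}/\sqrt5$ and
$$
X_0=\begin{bmatrix}3&0&1&1&5\\0&3&1&1&5\\1&1&3&0&5\\1&1&0&3&5\\5&5&5&5&20\end{bmatrix}.
$$
Then $X_0s=0$. The other eigenvalues of $X_0$ are $1,3,3,25$, with orthonormal eigenvectors $v_2,\dots,v_5$, where $v_2=\frac12(1,1,-1,-1,0)^{\mathsf T}$. With $E_{ij}$ the matrix units, put
$$
p_1=\frac{E_{12}+E_{21}}{\sqrt2},\quad p_2=\frac{E_{34}+E_{43}}{\sqrt2},\quad q_1=ss^{\mathsf T},\quad q_j=\frac{sv_j^{\mathsf T}+v_js^{\mathsf T}}{\sqrt2}\quad(2\le j\le5).
$$
Each of the families $(p_i)$ and $(q_j)$ is orthonormal. The seven matrices together are linearly independent, because a matrix $sv^{\mathsf T}+vs^{\mathsf T}$ with zero diagonal vanishes. We record
$$
\Omega:=\big[\langle p_i,q_j\rangle\big]_{i,j\le2}=\begin{bmatrix}\sqrt2/5&1/\sqrt5\\ \sqrt2/5&-1/\sqrt5\end{bmatrix}.
$$

Let $\mathcal V:\mathbb R^7\to\mathbb S^5$ have columns $p_1,p_2,q_1,\dots,q_5$, and let $\Gamma=\mathcal V^*\mathcal V$. Let $e_0,\dots,e_5$ be the standard basis of $\mathbb R^6$, and define
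$$
B_1=\sqrt\eta\,[e_1,e_2],\qquad B_3=-\sqrt\eta\,[\cos\theta\,e_1+\sin\theta\,e_0,\ e_2,e_3,e_4,e_5],\qquad B_\theta=[B_1,B_3].
$$
Here $\eta\in(0,\frac13]$ is fixed, and small enough that $B_\theta\Gamma^{-1}B_\theta^{\mathsf T}\prec I$ for all $\theta$. Since $\dim\mathbb S^5=15$, there is an isometry $\mathcal Y:\mathbb R^6\to({\rm range}\,\mathcal V)^\perp$. Put
$$
\mathcal W_\theta=\mathcal V\Gamma^{-1}B_\theta^{\mathsf T}+\mathcal Y\big(I-B_\theta\Gamma^{-1}B_\theta^{\mathsf T}\big)^{1/2}.
$$
Then $\mathcal W_\theta^*\mathcal W_\theta=I$ and $\mathcal W_\theta^*\mathcal V=B_\theta$.

Let $\mathcal A_E^*$ be an isometry of $\mathbb R^9$ onto $({\rm range}\,\mathcal W_\theta)^\perp$, chosen analytic in $\theta$ near $0$. For small $\theta>0$, the instance $({\rm D}_\theta)$ is problem (5) with
$$
C=Z^*+S^*,\quad b=\mathcal A_EX^*,\qquad\text{where}\quad Z^*=p_1+p_2,\quad S^*=q_1,\quad X^*=\theta X_0 .
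$$

**Lemma 5.1.** *The point $(Z^*,0,S^*,X^*)$ is a KKT point of $({\rm D}_\theta)$ and satisfies Assumption 2.1. In the bases $(p_i)$ and $(q_j)$, the normalized model has*
$$
\mathbb L_1={\rm span}(p_i),\quad\mathbb L_2=({\rm range}\,\mathcal W_\theta)^\perp,\quad\mathbb L_3={\rm span}(q_j),\quad \mathcal Q_1=0,\quad\mathcal Q_2=0,\quad\mathcal Q_3=\tfrac\theta\sigma{\rm Diag}(0,1,3,3,25).
$$
*There are a feasible $X\succ0$ and a feasible $(Z,y,S)$ with $S\succ0$.*

**Proof.** The KKT conditions hold by construction. No entry of $Z^*-X^*$ is zero, so near this point the projection onto $\{Z\ge0\}$ is the linear projection onto ${\rm span}(p_i)$.

The matrix $S^*-X^*$ is nonsingular, so the projection onto the semidefinite cone is smooth near it. In an eigenbasis with eigenvalues $\nu_i$, its derivative multiplies the $(i,j)$ entry by $(\nu_i^++\nu_j^+)/(|\nu_i|+|\nu_j|)$ [17]. Thus $\mathcal J_3q_1=q_1$, and $\mathcal J_3q_j=q_j/(1+\theta\,v_j^{\mathsf T}X_0v_j)$ for $j\ge2$, and $\mathcal J_3$ vanishes on the orthogonal complement. This gives $\mathbb L_3$ and $\mathcal Q_3$.

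For small $\theta>0$ the matrix $B_\theta$ has rank $6$, so $\mathbb L_1+\mathbb L_2+\mathbb L_3=\mathbb S^5$. The kernel of $\mathcal A^*$ in the model is spanned by the vector with block images $(p_2,-p_2-q_2,q_2)$, and $\mathcal Q$ is positive on this vector. Hence $\mathcal K$ is invertible.

The first three columns of $B_\theta$ are independent. So some $H\in\ker\mathcal A_E$ has inner product $1$ with each of $p_1,p_2,q_1$, and $X^*+\epsilon H$ is feasible and positive definite for small $\epsilon>0$. Finally, write $-I=u_1+u_2+u_3$ with $u_i\in\mathbb L_i$. For small $\epsilon>0$, the choice $Z=Z^*+\epsilon u_1$, $\mathcal A_E^*y=\epsilon u_2$, $S=S^*+\epsilon(I+u_3)$ is feasible with $S\succ0$. $\square$

### 5.2 The rates on these instances

The operators $\mathcal K_\theta$ and $\mathcal M_\theta$ of the model extend analytically to $\theta=0$. There $\mathcal Q=0$, so $\mathcal K_0$ is skew. From the form of $B_0$, its kernel is spanned by
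$$
w^1=(x^1,0),\qquad w^2=(x^2,0),\qquad w^3=(0,\mathcal W_0e_0),
$$
where $x^j$ has block images $(p_j,-p_j-q_j,q_j)$ at $\theta=0$. For a version of Algorithm 3.1, let $\widehat N=[\langle x^i,\mathcal Nx^j\rangle]_{i,j\le2}$, evaluated at $\theta=0$.

**Lemma 5.2.** *Fix the groups, $\sigma$, $\tau$ and $\mathcal P$. Suppose that $\mathcal K_0+\mathcal M_0$ is invertible and that*

*(i) every eigenvalue $\zeta\ne1$ of $\mathcal T_0$ satisfies $|\zeta|<1$;*

*(ii) $\widehat N+\widehat N^{\mathsf T}\succ0$ and $\widehat N_{12}\widehat N_{21}>0$.*

*Then $t=O(1/\theta)$ on $({\rm D}_\theta)$ as $\theta\downarrow0$.*

**Proof.** Since $\mathcal A_\theta^*x^j=O(\theta)$, we have
$$
\langle\mathcal A_\theta^*x^j,\mathcal W_0e_0\rangle=\langle\mathcal W_\theta^*\mathcal A_\theta^*x^j,e_0\rangle+O(\theta^2).
$$
This is $-\sqrt\eta\,\theta+O(\theta^2)$ for $j=1$, and $O(\theta^2)$ for $j=2$. Hence the matrix $[\langle w^i,(\mathcal K_\theta+\lambda\mathcal M_\theta)w^j\rangle]$ equals $\theta\widehat K+\lambda\widehat M+O(\theta^2+|\lambda|^2)$, where
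$$
\widehat K=\begin{bmatrix}0&0&-\sqrt\eta\\0&\sigma^{-1}&0\\ \sqrt\eta&0&0\end{bmatrix},\qquad\widehat M=\begin{bmatrix}\widehat N&0\\0&\tau^{-1}\end{bmatrix}.
$$
As $\mathcal K_0$ is skew, it is invertible on $(\ker\mathcal K_0)^\perp$. For the same reason, both blocks of $\mathcal K_\theta+\lambda\mathcal M_\theta$ that couple this space with $\ker\mathcal K_0$ are $O(\theta+|\lambda|)$. Taking a Schur complement gives, for a constant $\gamma\ne0$,
$$
\det(\mathcal K_\theta+\lambda\mathcal M_\theta)=\gamma\det(\theta\widehat K+\lambda\widehat M)+O\big((\theta+|\lambda|)^4\big). \tag{6}
$$
By (ii), $\det\widehat M\ne0$. So (4) and (6) show that the eigenvalue $1$ of $\mathcal T_0$ has algebraic multiplicity exactly three. By (i), all but three eigenvalues of $\mathcal T_\theta$ stay in a fixed disc of radius less than $1$ when $\theta$ is small.

Now put $\lambda=\theta\mu$ in (6) and divide by $\theta^3$. By Hurwitz's theorem, the three remaining eigenvalues are $1+\theta\mu_j+o(\theta)$, where the $\mu_j$ are the roots of
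$$
\tau\det(\widehat K+\mu\widehat M)=(\det\widehat N)\,\mu^3+\frac{\widehat N_{11}}\sigma\,\mu^2+\tau\eta\widehat N_{22}\,\mu+\frac{\tau\eta}\sigma .
$$
All coefficients are positive. The Routh–Hurwitz condition for this cubic is $\widehat N_{11}\widehat N_{22}>\det\widehat N$, that is, $\widehat N_{12}\widehat N_{21}>0$. Thus ${\rm Re}\,\mu_j<0$ for all $j$, and $1-\rho(\mathcal T_\theta)$ is at least a positive multiple of $\theta$. $\square$

**Theorem 5.1.** *Consider the DNNSDPs $({\rm D}_\theta)$ with small $\theta>0$.*

*(a) For each fixed $\sigma>0$ and $\tau\in(0,2)$, the direct extension has $t_{\rm d}=O(1/\theta)$ as $\theta\downarrow0$.*

*(b) Let $m\in\{1,2\}$ and $\mathcal P={\rm Diag}(\varepsilon_1I,0,\varepsilon_3I)$. For all $\sigma,\tau>0$ and $\varepsilon_1,\varepsilon_3\ge0$, which may depend on $\theta$, the regrouped method has $t_{\rm r}\ge2/\theta^2$. The same bound holds for the symmetric Gauss–Seidel method ADMM3c of [16].*

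*In particular, the exponent $2$ of $t_{\rm d}$ in Theorem 4.1 cannot be lowered, even for $n=3$ and $d=15$.*

**Proof.** (a) The operator $\mathcal K_0+\mathcal M_0$ is invertible because $\mathcal G+\mathcal N$ is block triangular with identity diagonal. We have
$$
\widehat N_{ij}=-\langle p_i,-p_j-q_j\rangle-\langle p_i,q_j\rangle-\langle-p_i-q_i,q_j\rangle .
$$
So $\widehat N=2I+\Omega$, which satisfies condition (ii) of Lemma 5.2.

To check (i), let $\theta=0$. Since $I-\Pi_2=\mathcal W_0\mathcal W_0^*$, the nonzero eigenvalues of $\mathcal R$ are eigenvalues of
$$
\mathcal W_0^*(I-\Pi_1)(I-\Pi_3)\mathcal W_0=I-\eta\Big({\rm Diag}(0,2,2,1,1,1)+\sum_{i\le2,\ j\le5}\langle p_i,q_j\rangle\,e_ie_j^{\mathsf T}\Big).
$$
The matrix in parentheses is block triangular. Its eigenvalues are $0,1,1,1$ and those of $2I+\Omega$. The latter are real because $\Omega_{12}\Omega_{21}>0$, and they lie in $[1,3]$ by Gershgorin's theorem. So the spectrum of $\mathcal R$ lies in $[0,1]$.

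Let $(x,z)$ be an eigenvector of $\mathcal T_0$ with eigenvalue $\zeta\ne1$. Then $(\mathcal A^*x,z)\ne0$, since otherwise $(x,z)$ would lie in $\ker\mathcal K_0$ and be fixed. By Lemma 3.3(a), $\zeta$ is an eigenvalue of $\Theta(\nu)$ for some $\nu\in[0,1]$. The matrix $\Theta(1)$ has only the eigenvalue $1$, so Lemma 3.3(c) gives $|\zeta|<1$. Lemma 5.2 now applies.

(b) Consider the reduced model
$$
\min\ \tfrac12\langle x_3,\mathcal Q_3x_3\rangle\quad{\rm s.t.}\quad B_1x_1+B_3x_3=0, \tag{7}
$$
with multiplier $\tilde z=\mathcal W_\theta^*z$. Apply to it a two-block ADMM whose proximal operators are nonnegative multiples of the identity. The first coordinates of $x_1$ and $x_3$, together with the $e_0$ and $e_1$ coordinates of $\tilde z$, then decouple from the other variables. They follow the iteration for a flat problem in $\mathbb R^2$ whose two lines make the angle $\theta$. By Proposition 3.1, the spectral radius is at least $\cos\theta\ge1-\theta^2/2$.

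It remains to relate each method to such an iteration. We use
$$
\|\mathcal A^*x+z\|^2=\|B_1x_1+B_3x_3+\tilde z\|^2+\|\Pi_2(\mathcal A^*x+z)\|^2,\qquad\|\Pi_2\mathcal A_i^*h\|^2=(1-\eta)\|h\|^2\quad(i=1,3).
$$
Any minimization that includes $x_2$ makes $\Pi_2(\mathcal A^*x+z)$ vanish.

For $m=2$, the first step is therefore the $x_1$-step for (7) with proximal weight $\varepsilon_1$. The second is the $x_3$-step with weight $\varepsilon_3+1-\eta$. So the surjection $(x,z)\mapsto(x_1,x_3,\tilde z)$ intertwines $\mathcal T_{\rm r}$ with an iteration for (7), and the eigenvalues of the latter are eigenvalues of $\mathcal T_{\rm r}$.

For $m=1$, the subspace $\{\Pi_2\mathcal A^*x=0,\ \Pi_2z=0\}$ is invariant and is parametrized by $(x_1,x_3,\tilde z)$. On it, $\mathcal T_{\rm r}$ is the iteration for (7) with weights $\varepsilon_1+1-\eta$ and $\varepsilon_3$.

Finally, by [16, Proposition 3.1], ADMM3c is equivalent to the two-block ADMM for (5) with $y$ eliminated and with the proximal terms $\frac\sigma2\|\Pi_2(Z-Z^k)\|^2$ and $\frac\sigma2\|\Pi_2(S-S^k)\|^2$. Its model is (7) with both weights equal to $1-\eta$. $\square$

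**Remark 5.1.** (a) Add to $({\rm D}_\theta)$ an inequality constraint that is strictly satisfied at $X^*$. This creates a fourth block $y_I$ whose space $\mathbb T_i$ is $\{0\}$. The grouping $(y_I,Z),(y,S)$ of [14, Algorithm 5.2] then has the model with $m=1$, so Theorem 5.1 covers that algorithm too.

(b) *A larger proximal term can be quadratically better.* Let $m=2$ and $\tau\in(0,\frac{1+\sqrt5}2)$, and use the proximal term $\frac\sigma2\langle p_1+p_2,Z-Z^k\rangle^2$. At $\theta=0$ the subproblems have unique solutions, because $\mathbb L_1\cap\mathbb L_2=\{0\}$. Condition (i) of Lemma 5.2 follows from $\mathcal K_0\mathcal T_0^k\to0$ (Lemma 3.2), and $\widehat N=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. So $t_{\rm r}=O(1/\theta)$ with this term, while $t_{\rm r}\ge2/\theta^2$ without it.

(c) *Less accurate subproblem solutions can be quadratically better.* Algorithm 5.1 of [14] with a single inner sweep is our Algorithm 3.1 with singleton groups and $\mathcal P={\rm Diag}(\varepsilon I,0,0)$. Here $\widehat N=(2+\varepsilon)I+\Omega$, and by (6) the eigenvalue $1$ of $\mathcal T_0$ has multiplicity three for every $\varepsilon\ge0$. By continuity, condition (i) persists for small fixed $\varepsilon>0$, and so $t=O(1/\theta)$.

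The residual of one sweep is $\sigma\mathcal A_E^*(y^{k+1}-y^k)$, which then decays geometrically. From a start close enough to the solution, it stays below the tolerances $\min(0.1,k^{-1.001})$ used in [14]. The absolute criterion (C1) of that paper therefore accepts the first sweep at every iteration. This run has $t=O(1/\theta)$, whereas exact solution of the subproblems gives $t\ge2/\theta^2$.

## 6 Conclusion

We have determined how much local speed can be lost when the directly extended ADMM is replaced by its convergent two-block regrouping. For linear programs the asymptotic loss is at most a factor of order $d^{1-2/n}$, and this order is attained. The loss appears only after a transient of length $\Omega(t_{\rm r})$. With curvature, the number of iterations per digit can be squared, as happens for DNNSDPs of order five, and in fixed dimension nothing worse is possible.

The results are local, they require Assumption 2.1, and they count outer iterations only. We do not claim that the factor $d^6$ in Theorem 4.1 is optimal. Its best possible value and the comparison at degenerate solutions remain open.
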